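# A Sharp Query-Complexity Dichotomy for CRRA Portfolio Choice under a Wealth-Dependent Consumption Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which wealth-dependent consumption caps allow portfolio choice to scale with the number of assets. The market has constant coefficients and $n$ risky assets. Consumption and bequest have power utility $U$, and the cap $C\le\kappa(X)$ is smooth, nondecreasing, and comparable to wealth. Portfolios are long-only and unlevered and obey one further smooth convex constraint. Cost is the number of evaluations of that constraint.

If $U\circ\kappa$ is concave, $O(n\varepsilon^{-1}\log(n/\varepsilon))$ evaluations yield an $\varepsilon$-optimal policy at every horizon. For every other such cap, there are a short horizon, a bequest weight, and an initial wealth at which the optimal cost is
$$\binom{n+\lceil1/\varepsilon\rceil}{n}^{\Theta(1)}$$
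for large $n$ and $1/\varepsilon$. The lower bound is unconditional. It holds even when a reference policy with loss $O(\varepsilon)$ and its exact adjoints are supplied. At a short remaining horizon, it applies to arbitrarily small uniform perturbations of the proportional cap rate used by Jeon, Huh, Koo, and Lim (2026).

## 1 Introduction

The theory of constrained consumption and investment that grew out of Merton (1971) relies on concavity in wealth. Cvitanić and Karatzas (1992) treat convex portfolio sets by duality. Zariphopoulou (1994) allows a wealth-dependent investment limit, and Xu and Yi (2016) solve the one-asset problem with an affine consumption cap. Concavity is no longer automatic when the permitted spending rate varies with wealth, as under a tiered payout rule.

Jeon et al. (2026) propose a method for many assets and smooth state-dependent constraints. They compute first- and second-order adjoints along a reference policy and recover the action from a local quadratic program (QP). Their end-to-end theorem requires the wealth block $P^{XX}$ of the second adjoint to be negative. Their experiments reach 100 assets, and the state-dependent constraint they test is the proportional cap $C\le0.7X$. Huh, Kim, and Jeong (2026) iterate the recovery map, with global convergence results for homothetic portfolio problems. We ask how far beyond proportional caps scalability can be extended, by recovery or by any other method.

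Several ingredients of the answer are classical. A nonconcave value function makes a risk-averse agent seek variance (Vereshchagina and Hopenhayn, 2009). Maximizing a norm over a convex set is hard, both for explicit polytopes (Mangasarian and Shiau, 1986) and for sets given by oracles (Brieden et al., 2001). General dynamic programs admit lower bounds exponential in the state and action dimensions (Chow and Tsitsiklis, 1989).

Our proofs also borrow three ideas. Hiding a small bump from an oracle goes back to Nemirovski and Yudin (1983). Enumerating sparse approximations uses Maurey's argument (Pisier, 1981), much as in Barman (2015). Applying a maximum principle to indirect risk aversion is in the spirit of Xia (2011). We are not aware of an earlier classification of caps by complexity, or of matching bounds for such a portfolio problem.

We obtain three results.

1. *The boundary of scalability.* Among the caps of Assumption 1, polynomially many evaluations in $n$ and $1/\varepsilon$ suffice in every environment if and only if $U\circ\kappa$ is concave. The same condition governs the sign of $P^{XX}$. It is strictly weaker than concavity of $\kappa$.

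2. *The cost beyond the boundary.* Every other cap has short-horizon environments in which the logarithm of the optimal cost is determined up to constant factors. There the cost is $n^{\Theta(1/\varepsilon)}$ for $n\ge\varepsilon^{-2}$ and $2^{\Theta(n)}$ for $\varepsilon=1/n$. The hard markets consist of independent assets with 20% volatility and no risk premium.

3. *Reach of the obstruction.* In those environments, explicit affine constraints make the value NP-hard to approximate to inverse-polynomial accuracy. Such an environment also arises from the preference parameters of Jeon et al. after an arbitrarily small step is inserted in their cap.

These results do not contradict the conditional guarantees of Jeon et al. They show that no change of decoder gives polynomial cost for all smooth caps once the curvature hypothesis is dropped. Our upper bounds count constraint evaluations, not arithmetic operations.

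Section 2 gives the model and Section 3 states the dichotomy. Sections 4 and 5 prove the upper and lower bounds. The appendices contain the two analytic proofs.

## 2 Multi-Asset Portfolio Problems under a Wealth-Dependent Cap

### 2.1 Model and Feasible Controls

There is a riskless asset with rate $r$. The $n$ risky assets have constant excess returns $\alpha$ and covariance $\Sigma=vv^\top\succ0$, with $|\alpha_i|\le1$ and $\Sigma_{ii}\le1$. Let
$$\Delta_n=\{\pi\in\mathbb R^n:\pi\ge0,\ \mathbf 1^\top\pi\le1\}.$$
A *portfolio set* is a compact set $\mathcal K\subset\Delta_n$ containing $0$. An admissible control is a progressively measurable process $(\pi,c)$ with values in $\mathcal K\times(0,1]$. Wealth satisfies
$$dX_t=[X_t(r+\alpha^\top\pi_t)-C_t]\,dt+X_t\pi_t^\top v\,dW_t,\qquad C_t=c_t\kappa(X_t),\qquad X_0=x_0. \tag{1}$$

Fix $\gamma>0$ with $\gamma\ne1$, and let $U(x)=x^{1-\gamma}/(1-\gamma)$. The objective and value are
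$$J=\mathbb E\Big[\int_0^Te^{-\rho t}U(C_t)\,dt+Ke^{-\rho T}U(X_T)\Big],\qquad V(\mathcal K)=\sup J. \tag{2}$$
An *environment* is a tuple $(r,\rho,K,T,x_0)$ with $\rho\ge0$ and $K,T,x_0>0$.

**Assumption 1 (Cap regularity).** The cap is $\kappa(x)=x\,m(\log x)$. The rate $m$ is smooth, $\inf m>0$, and $m$ and its first three derivatives are bounded. Moreover, $\kappa'=m+m'\ge0$.

This assumption is in force throughout. Log wealth $z=\log X$ has bounded volatility and a bounded Lipschitz drift. Hence (1) is well posed and, uniformly in the market and the control,
$$\mathbb E\sup_{t\le T}X_t^p\le L_p\qquad\text{for every }p\in\mathbb R. \tag{3}$$
The letter $L$ denotes constants that depend only on $\gamma$, $\kappa$, and the environment. They never depend on $n$ or $\varepsilon$.

### 2.2 Query Complexity

An *instance* consists of $(\alpha,\Sigma)$ and a smooth concave function $\Gamma:\mathbb R^n\to\mathbb R$ that is positive on $n^{-1}\Delta_n$. Its portfolio set is
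$$\mathcal K=\{\pi\in\Delta_n:\Gamma(\pi)\ge0\}.$$

A *method* knows everything except $\Gamma$. A query at a point returns $\Gamma$ and all its derivatives there. Queries may be made during training, at time zero, or at stopping times during deployment. Decisions depend measurably on a private random seed, the Brownian path so far, and the answers so far. All other computation is free. The resulting control must be admissible on every instance.

This model includes projected policy training followed by barrier recovery. Conditioning on the seed shows that randomization does not raise $V(\mathcal K)$.

Let $N(n,\varepsilon)$ be the infimum of the worst-case expected number of queries over methods that achieve $J\ge V(\mathcal K)-\varepsilon$ on every instance.

## 3 Adjoint Curvature and the Complexity Dichotomy

### 3.1 The Sign of the Second-Order Adjoint

The function $U\circ\kappa$ is concave exactly when
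$$\kappa(x)\kappa''(x)\le\gamma\,\kappa'(x)^2\qquad\text{for all }x>0. \tag{4}$$
This holds for concave caps. It also holds whenever $m$ is sufficiently close to a positive constant in the $C^2$ norm.

The fixed-latent adjoints $\lambda$ and $P^{XX}$ of Jeon et al. are obtained by differentiating the continuation payoff once and twice in wealth, with $(\pi,c)$ frozen, and taking conditional expectations.

**Proposition 1 (Curvature of the local QP).** *Suppose (4) holds. Consider a control with $c$ bounded away from zero and $\lambda_t\le e^{-\rho t}U'(C_t)$, as the consumption KKT condition requires. Then $P_t^{XX}<0$.*

*Proof.* Let $Y_{t,u}>0$ be the frozen-control derivative of $X_u$ with respect to $X_t$. Since $\kappa'\ge0$ and $K>0$, we have $\lambda>0$. The linear second-adjoint equation has the solution
$$P_t^{XX}=\mathbb E_t\Big[Ke^{-\rho T}U''(X_T)Y_{t,T}^2+\int_t^T\bar{\mathcal H}_{xx}(u)\,Y_{t,u}^2\,du\Big],$$
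where $\bar{\mathcal H}$ is the Hamiltonian in the coordinates $(\pi,c)$. With $\nu=e^{-\rho t}U'(C)-\lambda\ge0$,
$$\bar{\mathcal H}_{xx}=e^{-\rho t}U''(C)c^2\kappa'^2+\nu c\kappa''=\frac c\kappa\big[\nu(\kappa\kappa''-\gamma\kappa'^2)-\gamma\lambda\kappa'^2\big]\le0.$$
The terminal term is strictly negative. ∎

For the converse, consider the *cash plan* $(\pi,c)\equiv(0,1)$. If $\xi_u(x)$ is the flow of $\dot x=rx-\kappa(x)$, its payoff is
$$V^0(t,x)=\int_t^Te^{-\rho u}U\big(\kappa(\xi_{u-t}(x))\big)\,du+Ke^{-\rho T}U(\xi_{T-t}(x)). \tag{5}$$
Its adjoints are $V^0_x$ and $V^0_{xx}$. Assumption 1 gives $|xV^0_x|+|x^2V^0_{xx}|\le Lx^{1-\gamma}$.

The function $V^0$ solves $V^0_t+(rx-\kappa)V^0_x+e^{-\rho t}U(\kappa)=0$. Differentiating shows that $a(t,z)=e^{\rho t}x^\gamma V_x^0(t,x)$ satisfies
$$a_t+(r-m)a_z+R(z,a,0)=0,\qquad a(T,\cdot)=K, \tag{6}$$
where
$$R(z,a,\mu)=a\big[(1-\gamma)(r+\mu-m)-m'-\rho\big]+m^{-\gamma}(m+m').$$
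Put $\bar a=(\sup m)^{-\gamma}$, and let $\Lambda\ge0$ be the supremum of $R$ over $\mathbb R\times[0,\bar a]\times[0,1]$.

We call an environment *hard* if
$$K+\Lambda T<\bar a \tag{7}$$
and
$$V^0_{xx}(0,x_0)>0. \tag{8}$$
Under (7), integration of (6) along characteristics gives $0<a<\bar a$, so
$$0<V^0_x(t,x)<e^{-\rho t}U'(\kappa(x)). \tag{9}$$
In a hard environment, the cash plan therefore satisfies the consumption KKT condition but has $P_0^{XX}>0$.

**Proposition 2 (Existence of hard environments).** *If (4) fails at $x_0$, then for any $r$ and $\rho$, the environment is hard for all sufficiently small $T$ and all $0<K\le T^2$.*

*Proof.* The constants $\Lambda$ and $\bar a$ do not depend on $K$ or $T$, so (7) holds. The flow $\xi_u$ tends to the identity locally in $C^2$ as $u\downarrow0$. By (5),
$$V^0_{xx}(0,x_0)=T\,(U\circ\kappa)''(x_0)+o(T)+O(K),$$
which is positive for small $T$. ∎

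### 3.2 The Dichotomy

For $\varepsilon\in(0,1)$, write
$$k=\lceil1/\varepsilon\rceil,\qquad \mathcal B(n,k)=\binom{n+k}{k}.$$

**Theorem 1 (Complexity dichotomy for consumption caps).** *Suppose Assumption 1 holds.*

**(a) Concave case.** *If (4) holds, then in every environment*
$$N(n,\varepsilon)\le L\,nk\log(nk).$$

**(b) Nonconcave case.** *If (4) fails, a hard environment exists. In every hard environment, for all $n,k\ge L$,*
$$\mathcal B(n,k)^{1/L}\le N(n,\varepsilon)\le\mathcal B(n,k)^{L}. \tag{10}$$

**(c) Recovery from a reference.** *The lower bound in (10) holds on a family of instances with*
$$\alpha=0,\qquad \Sigma=0.04I,\qquad -3I\preceq\nabla^2\Gamma\preceq-I.$$
*These instances share an admissible reference control with loss at most $L\varepsilon$. The bound persists if the method is given this control and its exact adjoints.*

**(d) General environments.** *For every cap and environment, $N(n,\varepsilon)\le\mathcal B(n,k^2)^L$.*

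*Proof.* See Section 4.2 for the upper bounds and Section 5.2 for the lower bound and part (c). ∎

By part (c), reducing a reference loss by a sufficiently large fixed factor can be as hard as solving the problem from scratch, up to a fixed power. By part (d), the cost is polynomial in $n$ at each fixed accuracy. The degree of that polynomial is bounded under (4) and unbounded in hard environments.

## 4 From the Dynamic Problem to Static Portfolio Blocks

### 4.1 Comparison of Portfolio Sets

For $s\in\mathbb R$, define
$$\mathcal Q_s(\pi)=\alpha^\top\pi+\frac s2\pi^\top\Sigma\pi,\qquad H_{\mathcal K}(s)=\max_{\pi\in\mathcal K}\mathcal Q_s(\pi). \tag{11}$$
This is the normalized local portfolio problem at relative curvature $s$. On $\Delta_n$ we have $|\alpha^\top\pi|\le1$ and $\pi^\top\Sigma\pi\le1$. Hence $H_{\mathcal K}$ is nondecreasing and $\frac12$-Lipschitz, and $0\le H_{\mathcal K}(s)\le1$ for $s\le0$.

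The next lemma locates the curvatures that the dynamic problem can generate, uniformly over markets.

**Lemma 1 (Market-independent curvature bounds).** *Let $g$ be smooth with bounded derivatives, with $0<\inf g'\le\sup g'\le1$ and $g(-\gamma)\in[0,1]$. The equation*
$$\Phi_t+x\Phi_x\,[r+g(s)]+\max_{0<C\le\kappa(x)}\{e^{-\rho t}U(C)-C\Phi_x\}=0,\qquad s=\frac{x\Phi_{xx}}{\Phi_x}, \tag{12}$$
*with $\Phi(T,\cdot)=Ke^{-\rho T}U$, has a $C^{1,2}$ solution for which $x^{\gamma-1}\Phi$ is bounded. The field $s$ and the maximizing fraction $c^*=C/\kappa$ are bounded and Hölder continuous in $(t,\log x)$. There are constants $L$ and $S$, independent of $g$, such that*
$$0<x\Phi_x\le Lx^{1-\gamma},\qquad c^*\ge1/L,\qquad s\ge-S.$$
*Under (4), also $s\le0$. Under (7), also $s\le S$.*

*Proof.* See Appendix A. ∎

**Proposition 3 (Static-to-dynamic comparison).** *Let $\mathcal K$ and $\mathcal K'$ be portfolio sets.*

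*(i) Suppose (4) holds and put $I=[-S,0]$, or suppose (7) holds and put $I=[-S,S]$. Then*
$$V(\mathcal K)\le V(\mathcal K')+L\max_{s\in I}\big(H_{\mathcal K}(s)-H_{\mathcal K'}(s)\big)^+.$$

*(ii) In any environment, let $0<\delta\le\min(\gamma,\frac12)$. If $H_{\mathcal K}(s)\le H_{\mathcal K'}(s)+\delta(1+|s|)$ for all $s\ge-S$, then*
$$V(\mathcal K)\le V(\mathcal K')+L\sqrt\delta.$$

*Proof.* See Appendix B. ∎

The linear dependence in part (i) is what makes the two sides of (10) match.

### 4.2 Static Solves and the Upper Bounds

**Lemma 2 (Cost of one static block).** *For $\eta\in(0,\frac12)$, one can find $\pi\in\mathcal K$ with*
$$\mathcal Q_s(\pi)\ge H_{\mathcal K}(s)-\eta(1+|s|).$$
*This takes $O(n\log(n/\eta))$ queries if $s\le0$, and $\mathcal B(n,\lceil1/\eta\rceil)$ times as many if $s>0$.*

*Proof.* For a concave objective, run the center-of-gravity method from $\Delta_n$. Cut with $\nabla\Gamma$ at infeasible centers and with the objective's gradient at feasible ones. Each cut leaves at most a fraction $1-1/e$ of the volume (Nemirovski and Yudin, 1983).

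Let $\pi^*$ be a maximizer and $\theta\in(0,1)$. The feasible set $\pi^*+\theta(\mathcal K-\pi^*)$ has relative volume at least $(\theta/n)^n$. After $O(n\log(n/\theta))$ steps, one of its points has been removed, necessarily by an objective cut. The best feasible center is then suboptimal by at most $\theta$ times the objective's range. Taking $\theta$ to be a small multiple of $\eta$ settles the case $s\le0$.

For $s>0$, put $l=\lceil1/\eta\rceil$. A maximizer $\pi^*$ is the mean of a random vector in $\{0,e_1,\dots,e_n\}$. The average $w$ of $l$ independent copies satisfies
$$\mathbb E\,(w-\pi^*)^\top\Sigma(w-\pi^*)\le1/l.$$
There are $\mathcal B(n,l)$ possible averages. For each one, maximize over $\mathcal K$, to accuracy $\eta(1+s)/2$, the affine function
$$\pi\mapsto\mathcal Q_s(\pi)-\frac s2(\pi-w)^\top\Sigma(\pi-w).$$
Each of these functions lies below $\mathcal Q_s$ and has range $O(1+s)$. At least one has maximum at least $H_{\mathcal K}(s)-s/(2l)$. Return the best point found. ∎

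*Proof of the upper bounds in Theorem 1.* Apply Lemma 2 on a grid of spacing at most $\eta$ in $I$. Let $\mathcal K'\subset\mathcal K$ consist of $0$ and the returned points. Then $H_{\mathcal K}-H_{\mathcal K'}\le L\eta$ on $I$.

Choose $\eta$ to be a small multiple of $\varepsilon$. Proposition 3(i) gives $V(\mathcal K')\ge V(\mathcal K)-\varepsilon/2$. The method follows an $\varepsilon/2$-optimal control for $\mathcal K'$, which requires no further queries. Under (4), all $O(k)$ grid points have $s\le0$, which proves (a).

For a positive integer $j$, splitting a multiset into $j$ equal parts gives $\mathcal B(n,jk)\le\mathcal B(n,k)^j$. Also $\mathcal B(n,k)>\max(n,k)$. These two facts give the upper bound in (10).

For (d), use a grid on $[-S,1/\eta]$ that includes the right endpoint. When $s>1/\eta$, we have $|\mathcal Q_s/s-\eta\mathcal Q_{1/\eta}|\le\eta$ on $\Delta_n$. It follows that
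$$H_{\mathcal K}(s)\le H_{\mathcal K'}(s)+4\eta(1+|s|)\qquad\text{for all }s\ge-S.$$
Apply Proposition 3(ii), with $\eta$ a small multiple of $\varepsilon^2$. ∎

## 5 Lower Bounds

In Sections 5.1–5.3, the environment is hard, $\alpha=0$, and $\Sigma=\sigma^2I$ with $\sigma=0.2$.

### 5.1 What Is Variance Worth?

For every control, Itô's formula and (3) give
$$J=V^0(0,x_0)+\mathbb E\int_0^T\Big[\frac{\sigma^2}2|\pi_t|^2X_t^2V^0_{xx}(t,X_t)-D_t\Big]dt, \tag{13}$$
where
$$D_t=e^{-\rho t}\big[U(\kappa(X_t))-U(C_t)\big]-\big(\kappa(X_t)-C_t\big)V_x^0(t,X_t).$$
By (9) and concavity of $U$, we have $D_t\ge0$, with equality when $c_t=1$.

**Lemma 3 (Value of variance).** *There are a constant $L_1\ge1$ and a nondecreasing $L_1$-Lipschitz function $\mathcal V$ on $[0,1]$ such that every portfolio set satisfies*
$$V(\mathcal K)=\mathcal V\big(\max_{\pi\in\mathcal K}|\pi|^2\big).$$
*With $\omega=1/(2L_1^2)$,*
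$$\mathcal V(b)-\mathcal V(\omega b)\ge\frac b{2L_1}\qquad(0\le b\le1). \tag{14}$$

*Proof.* Here $H_{\mathcal K}(s)=\frac12\sigma^2s^+\max_{\mathcal K}|\pi|^2$. Proposition 3(i) gives the first assertion, and (13) gives $\mathcal V(0)=V^0(0,x_0)$.

By (8), continuity, and (3), there is $t_1>0$ such that
$$\mathbb E[X_t^2V^0_{xx}(t,X_t)]\ge\tfrac12x_0^2V^0_{xx}(0,x_0)\qquad(t\le t_1),$$
uniformly in $n$ and the control. Hold a portfolio with $|\pi|^2=b$ until $t_1$ and cash afterwards, with $c\equiv1$. By (13), $\mathcal V(b)\ge\mathcal V(0)+b/L_1$ after enlarging $L_1$. Since $\mathcal V(\omega b)\le\mathcal V(0)+L_1\omega b$, inequality (14) follows. ∎

### 5.2 Can a Method Find the Riskiest Portfolio?

Define
$$\mathcal E(n,k)=\min(n,k)\,\log\Big(2+\frac{\max(n,k)}{\min(n,k)}\Big).$$
The bounds $(p/q)^q\le\binom pq\le(ep/q)^q$ show that $\mathcal E(n,k)$ and $\log\mathcal B(n,k)$ agree up to absolute constant factors.

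The following is an equal-norm version of the classical entropy estimate for the $\ell_1$ ball (Schütt, 1984).

**Lemma 4 (Equal-variance packing).** *For $n\ge16$ and real $\hat k\ge3$, there are $M\ge2$ points of $\Delta_n$ with a common squared norm $\bar b\ge1/(3n)$ and squared mutual distances greater than $1/\hat k$. They can be chosen with $\log M$ at least a positive absolute constant times $\mathcal E(n,\hat k)$.*

*Proof.* Consider words of length $l$ over $q\ge16$ letters. A Hamming ball of radius $l/4$ contains at most $2^lq^{l/4}\le q^{l/2}$ words. Greedy selection therefore gives $M\ge q^{l/2}$ words that differ pairwise in more than $l/4$ places.

If $\hat k\le4000n$, take $l=\lfloor\min(\hat k/3,n/16)\rfloor$ and $q=\lfloor n/l\rfloor$. Use $l$ blocks of $q$ coordinates. In each block, put weight $1/l$ on the coordinate named by the letter. The squared norm is $1/l$, and squared distances exceed $1/(2l)>1/\hat k$. Moreover, $l\ge\min(n,\hat k)/32$ and $q\ge\max(16,n/\hat k)$.

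If $\hat k>4000n$, take $l=\lfloor n/2\rfloor$ and $q=\lfloor\sqrt{\hat k/(13n)}\rfloor$. Use $l$ blocks of two coordinates, and encode the letter $j\in\{1,\dots,q\}$ by $n^{-1}(\cos(j/q),\sin(j/q))$. These points lie in $\Delta_n$ and have squared norm $l/n^2$. Their squared distances exceed
$$\frac l4\Big(\frac{0.99}{nq}\Big)^2>\frac1{13nq^2}\ge\frac1{\hat k}.$$

In both cases, $\frac l2\log q$ is at least an absolute multiple of $\mathcal E(n,\hat k)$. ∎

*Proof of the lower bound in Theorem 1.*

**Step 1: a sensitive variance level.** Fix a smooth function $\psi_0:[0,\infty)\to[0,1]$ with $\psi_0(0)=1$ and $\psi_0=0$ on $[1,\infty)$. The Hessian of $\varphi(\pi)=\psi_0(|\pi|^2)$ has operator norm at most some $L_2\ge1$, independent of $n$. Set
$$d=8L_1\varepsilon,\qquad \theta^2=L_2d,\qquad \hat k=\frac{\omega}{4\theta^2}.$$

Let $w_1,\dots,w_M$ be the points of Lemma 4. Their separation implies $d\le\bar b$. Divide $[\omega\bar b,\bar b]$ into $\lceil\bar b/d\rceil\le2\bar b/d$ equal intervals. By (14), one of them, say $[b_0,b_1]$, satisfies
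$$b_1-b_0\le d,\qquad \mathcal V(b_1)-\mathcal V(b_0)\ge2\varepsilon.$$

**Step 2: the instances.** Put $\pi^j=\sqrt{b_1/\bar b}\,w_j\in\Delta_n$. The closed balls $B_j$ of radius $\theta$ around these points are disjoint. Define
$$\Gamma_0(\pi)=b_0-|\pi|^2,\qquad \Gamma_j(\pi)=\Gamma_0(\pi)+d\,\varphi\Big(\frac{\pi-\pi^j}\theta\Big).$$
All Hessians lie between $-3I$ and $-I$. For large $n$ we have $b_0\ge\omega/(3n)>n^{-2}$, so these functions define valid instances.

Let $\mathcal K_j$ be their portfolio sets. Then $V(\mathcal K_0)=\mathcal V(b_0)$. For $j\ge1$, the point $\pi^j$ belongs to $\mathcal K_j$, so
$$V(\mathcal K_j)\ge\mathcal V(b_0)+2\varepsilon. \tag{15}$$

**Step 3: indistinguishability.** Run an $\varepsilon$-optimal method on $\Gamma_0$, and let $N$ be its expected number of queries. Let $\tau_j$ be the time of its first query in $B_j$. Since the balls are disjoint, some $j$ has $\mathbb P(\tau_j\le T)\le N/M$.

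With the same seed and Brownian path, the runs on $\Gamma_0$ and $\Gamma_j$ agree before $\tau_j$. Consider the control that follows them until $\tau_j$ and then switches to the cash plan. It takes values in $\mathcal K_0$, so its payoff is at most $\mathcal V(b_0)$. Its integrand in (13) vanishes after $\tau_j$.

Compare (13) for this control and for the run on $\Gamma_j$. Since $D\ge0$, the payoff $J_j$ of the latter satisfies
$$J_j\le\mathcal V(b_0)+L\,\mathbb E\Big[\mathbf 1_{\{\tau_j\le T\}}\sup_tX_t^{1-\gamma}\Big]\le\mathcal V(b_0)+L\sqrt{N/M}.$$
Together with (15), this gives $N\ge\varepsilon^2M/L$.

**Step 4: counting.** The ratio $\hat k/k$ is bounded above and below by positive constants. Lemma 4 therefore gives $\log M\ge\mathcal E(n,k)/L$. Also, $\log k=o(\mathcal E(n,k))$ as $\min(n,k)\to\infty$. The factor $\varepsilon^2/L$ is absorbed, and the lower bound in (10) follows.

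**Step 5: the reference.** We have $\mathcal K_0\subset\mathcal K_j\subset\{|\pi|^2\le b_0+d\}$. Hence a fixed $\varepsilon$-optimal control for $\mathcal K_0$ is admissible on every instance, with loss at most $\varepsilon+L_1d\le L\varepsilon$. By Appendix B, it can be chosen with $c$ bounded away from zero, so its adjoints are well defined. Neither the control nor its adjoints depend on $j$. Supplying them leaves Step 3 unchanged. ∎

**Remark 1 (Constraint regularity).** The instances can be made to satisfy the linear independence condition of Jeon et al. That condition can fail only if $\Gamma_j$ vanishes at its critical point on the affine hull of some face of $\Delta_n$. By strict concavity, there are finitely many such critical values. An arbitrarily small increase of $b_0$ avoids all of them and changes only the constants above.

### 5.3 Do Explicit Affine Constraints Help?

**Theorem 2 (Hardness with explicit constraints).** *Fix a hard environment, and let $\alpha=0$ and $\Sigma=0.04I$. Suppose that $\mathcal K$ is given by rational linear inequalities. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $V(\mathcal K)$ within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

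*Proof.* Given a graph $G$ on $n$ vertices and an integer $l\le n$, it is NP-hard to distinguish independence number at least $l$ from independence number at most $l/2$ (Feige et al., 1996; Arora and Safra, 1998). Let
$$\mathcal K_G=\{\pi\in\Delta_n:\ \pi_i\le1/l\text{ for all }i,\quad \pi_i+\pi_j\le1/l\text{ for all edges }ij\}.$$
In the first case, $\max_{\mathcal K_G}|\pi|^2=1/l$, as for the edgeless graph $G_0$.

In the second case, the coordinates exceeding $1/(2l)$ form an independent set. They carry total weight at most $1/2$, so
$$|\pi|^2\le\frac12\cdot\frac1l+\frac12\cdot\frac1{2l}<\frac{0.81}l.$$

Fix $j_0$ with $0.81^{j_0}\le\omega$, and consider
$$\sum_{j=0}^{j_0-1}\big[V(0.9^j\mathcal K_{G_0})-V(0.9^j\mathcal K_G)\big].$$
By Lemma 3, this sum is zero in the first case. In the second, telescoping bounds it below by
$$\mathcal V(1/l)-\mathcal V(\omega/l)\ge\frac1{2L_1l}.$$
Evaluating the $2j_0$ values to within a small multiple of $1/l$ distinguishes the cases. ∎

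### 5.4 How Close Is the Proportional Cap to a Hard One?

The consumption-cap experiment of Jeon et al. uses $\gamma=2$, $r=0.03$, $\rho=0.1$, $K=1$, and $m\equiv0.7$. Its range of initial points includes wealth $1$ with remaining horizon $0.1$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\max\psi'=\psi'(0)=3$.

**Proposition 4 (An arbitrarily small step suffices).** *Take these values of $\gamma,r,\rho,K$, with $x_0=1$ and $T=0.1$. For all sufficiently small $\eta>0$, the environment is hard for the rate*
$$m(z)=0.7+\eta\,\psi(z/\eta).$$

*Proof.* We have
$$\Lambda\le0.7^{-2}(0.57+\eta)+0.7^{-2}(3.7+\eta)<8.8$$
for small $\eta$. Thus $K+\Lambda T<1.88<\bar a$, which is (7).

For (8), note that $V^0_{xx}(0,1)=a_z(0,0)-2a(0,0)$ and
$$R(z,a,0)=(m-0.13)a+m^{-1}+(m^{-2}-a)m'.$$
The characteristic of (6) from $(0,0)$ leaves $[-\eta,\eta]$ within time $\eta/0.67$. The coefficients of $R$ are bounded uniformly in $\eta$. As $\eta\downarrow0$, it follows that $a(0,0)\to A(0.1)$, where
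$$A'=0.57A+1/0.7,\qquad A(0)=1.$$
Solving this equation gives $A(0.1)<1.21$.

Along the same characteristic, $a_t$ satisfies $\frac d{dt}a_t=-R_a\,a_t$, with terminal value $-R(z_T,1,0)$. Hence $a_t(0,0)\to-A'(0.1)$. Substitution in (6) yields
$$a_z(0,0)\longrightarrow\frac{3\,\big(0.7^{-2}-A(0.1)\big)}{0.67}>3.7>2A(0.1).$$
This proves (8). ∎

## 6 Conclusion

For the caps of Assumption 1, concavity of $U\circ\kappa$ is the exact condition for polynomial query complexity in every environment. When it holds, $O(1/\varepsilon)$ concave programs and one scalar equation suffice. When it fails, there are environments in which a positive second-order adjoint rewards variance. The cost is then, up to a fixed power, that of enumerating all portfolios whose weights are multiples of $1/\lceil1/\varepsilon\rceil$. A near-optimal reference with exact adjoints need not reduce this cost.

The lower bound is asymptotic, and its constants may be poor for caps that barely violate (4). It says nothing against the reported experiments with the proportional cap. For nonconcave $U\circ\kappa$ at long horizons, we do not know whether $k^2$ in Theorem 1(d) can be replaced by $k$.

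## Appendix A. Proof of Lemma 1

**Step 1: an equation for the marginal value.** We seek $\Phi_x=e^{-\rho t}x^{-\gamma}e^{\ell(t,z)}$ with $z=\log x$, so that $s=\ell_z-\gamma$. The maximizing consumption is then $\chi x$, where we write
$$\chi=\min\{m,e^{-\ell/\gamma}\},\qquad y=\chi^{-\gamma}e^{-\ell}\ge1.$$
Consider the equation
$$\ell_t+\partial_zg(s)+(1+s)\big(r+g(s)-\chi\big)+y\chi+(y-1)m'-\rho=0,\qquad \ell(T,\cdot)=\log K. \tag{A.1}$$

Put
$$p=e^{(1-\gamma)z+\ell},\qquad \mathcal N=p\,(r+g(s)-\chi)+U(\chi e^z).$$
By the envelope theorem, $\mathcal N$ is $C^1$ in $z$, and $p$ times (A.1) reads $p_t-\rho p+\mathcal N_z=0$. Given a classical solution $\ell$, define
$$\Phi(t,e^z)=Ke^{-\rho T}U(e^z)+\int_t^Te^{-\rho u}\mathcal N(u,z)\,du.$$
Then $x\Phi_x=e^{-\rho t}p$, and $\Phi$ solves (12).

**Step 2: existence and a uniform bound on $\ell$.** We use the following case of Ladyzhenskaya, Solonnikov, and Ural'ceva (1968, Chapter V, Theorem 8.1). Let $g$ be as in the lemma. Suppose that $|f(z,\ell,q)|\le\mathrm{const}\,(1+q^2)$ and that $f$ is uniformly Lipschitz when $q$ is bounded. Then the problem
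$$\ell_t+\partial_zg(\ell_z-\gamma)+f(z,\ell,\ell_z)=0$$
with constant terminal datum has a solution on $[0,T]\times\mathbb R$ for which $\ell,\ell_t,\ell_z,\ell_{zz}$ are bounded and Hölder continuous.

Apply this after clipping $\ell$ to a large interval inside $\chi$ and $y$. Write the resulting equation as
$$\ell_t+g'\ell_{zz}+\beta\ell_z+f_0=0,$$
where $\beta$ is bounded and
$$f_0=(1-\gamma)\big(r+g(-\gamma)-\chi\big)+y\chi+(y-1)m'-\rho.$$
If $y>1$, then $\chi=m$ and $y\chi+(y-1)m'=y(m+m')-m'\ge-m'$. Thus $f_0\ge-L$ everywhere, and the maximum principle gives $\ell\ge\log K-LT$.

This lower bound controls $y$. Hence $f_0\le L$ and $\ell\le\log K+LT$. Neither bound depends on $g$ or on the clipping interval, once that interval is large. The clipping is therefore inactive. The asserted regularity and the bounds on $\Phi$, $x\Phi_x$, and $c^*=\chi/m$ follow.

**Step 3: the cap binds under (7).** The function $w=e^\ell$ satisfies
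$$w_t+g'w_{zz}+(\beta-g'\ell_z)w_z+wf_0=0.$$
Where $w\le\bar a$, we have $\chi=m$ and $wf_0=R(z,w,g(-\gamma))\le\Lambda$.

On any terminal time interval where $w\le\bar a$, the maximum principle therefore gives $w\le K+\Lambda T<\bar a$. Since $\sup_zw$ is continuous in time, this interval extends to all of $[0,T]$. Thus $\chi=m$ everywhere.

**Step 4: an equation for the curvature.** Differentiate (A.1) in $z$ in the sense of distributions. The lower-order term is Lipschitz in $z$, so its derivative may be computed almost everywhere on $\{\chi=m\}$ and $\{\chi<m\}$ separately.

On the first set, $y_z=-y\,[\gamma(m+m')/m+s]$. On the second, $y=1$ and $\chi_z=-\chi(1+s/\gamma)$. We obtain
$$s_t+(g's_z)_z+\beta_1s_z+Gs+F=0,\qquad s(T,\cdot)=-\gamma, \tag{A.2}$$
with bounded $\beta_1$. On $\{\chi=m\}$,
$$G=-m'-y(m+m'),\qquad F=(y-1)(m'+m'')-\gamma y\,\frac{(m+m')^2}m.$$
On $\{\chi<m\}$,
$$G=\chi\,(1+s/\gamma),\qquad F=0.$$

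By Step 2, there is $L_3$, independent of $g$, such that $|F|\le L_3$ everywhere and $G\le L_3$ wherever $s\le0$ or $\chi=m$.

**Step 5: the curvature bounds.** We use the weak maximum principle in the following form. Suppose that $w$ is continuous, that $w$, $w_z$, and $f$ are bounded, and that
$$w_t+(g'w_z)_z+\beta_1w_z+f=0,\qquad w(T,\cdot)\le0.$$
If $f\le\mathrm{const}\cdot w$ on $\{w>0\}$, then $w\le0$. This follows by testing with $w^+e^{-|z|}$ and applying Young's and Gronwall's inequalities.

Let $\bar s$ solve $\bar s'=-L_3(\bar s+1)$ with $\bar s(T)=\gamma$, and put $S=\bar s(0)$.

- For $w=-s-\bar s$, we have $f=-Gs-F+\bar s'\le L_3w$ on $\{w>0\}$. Hence $s\ge-S$.
- Under (7), Step 3 gives $G\le L_3$ everywhere. For $w=s-\bar s$, we then have $f=Gs+F+\bar s'\le L_3w$ on $\{w>0\}$. Hence $s\le S$.
- Condition (4) is equivalent to $m'+m''\le\gamma(m+m')^2/m$. Since $y\ge1$, it gives $F\le0$. Taking $w=s$ yields $s\le0$. ∎

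## Appendix B. Proof of Proposition 3

**Step 1: regularization.** Let $0<\delta\le\min(\gamma,\frac12)$. Mollify $H_{\mathcal K'}$ with a smooth probability density supported in $[-\delta,\delta]$, and add $\delta(s+\gamma)$. The resulting function $g$ satisfies the hypotheses of Lemma 1, and
$$|g(s)-H_{\mathcal K'}(s)-\delta s|\le(1+\gamma)\delta\qquad(s\in\mathbb R). \tag{B.1}$$
Let $\Phi$ be the corresponding solution of (12).

**Step 2: an upper bound for $V(\mathcal K)$.** For every control, Itô's formula and (3) give
$$J=\Phi(0,x_0)+\mathbb E\int_0^T\big\{X_t\Phi_x\,[\mathcal Q_s(\pi_t)-g(s)]-D_t^\Phi\big\}\,dt. \tag{B.2}$$
Here $s$ is evaluated along the path, and $D^\Phi_t\ge0$ is the shortfall of $C_t$ in the maximization in (12).

In case (i), let $\eta=\max_I(H_{\mathcal K}-H_{\mathcal K'})^+$. Lemma 1 keeps $s$ in $I$, so
$$V(\mathcal K)\le\Phi(0,x_0)+L(\eta+\delta).$$
In case (ii), $s\ge-S$ implies $|s|\le s+2S$. By (B.1), $H_{\mathcal K}(s)\le g(s)+L\delta$, so
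$$V(\mathcal K)\le\Phi(0,x_0)+L\delta.$$

**Step 3: a lower bound for $V(\mathcal K')$.** Let $B$ be an independent Brownian motion. Define an auxiliary wealth $\tilde X$ by adding $\sqrt{2\delta}\,\tilde X\,dB$ to (1). Identity (B.2) holds for its payoff with $\mathcal Q_s(\pi_t)+\delta s$ in place of $\mathcal Q_s(\pi_t)$.

At each point $t_i$ of a time grid, evaluate $s$ and $c^*$ at $(t_i,\tilde X_{t_i})$, obtaining $s_i$ and $c_i$. Until the next grid point, use $c_i$ and a measurably chosen maximizer $\pi_i\in\mathcal K'$ of $\mathcal Q_{s_i}$. On that interval,
$$\mathcal Q_s(\pi_i)\ge H_{\mathcal K'}(s)-|s-s_i|,\qquad D^\Phi_t\le L\tilde X_t^{1-\gamma}\,|c_i-c^*(t,\tilde X_t)|.$$
By Hölder continuity and the moment bounds (3), which also hold for $\tilde X$, both errors vanish in (B.2) as the mesh tends to zero. By (B.1), a sufficiently fine grid gives auxiliary payoff at least $\Phi(0,x_0)-L\delta$.

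Apply the same process $(\pi,c)$ to the actual wealth $X$. Gronwall's inequality gives
$$\sup_t|\log X_t-\log\tilde X_t|\le L\sqrt\delta\,\big(1+\sup_t|B_t|\big).$$
Since $c\ge1/L$, the moment bounds show that the two payoffs differ by at most $L\sqrt\delta$. Conditioning on $B$ yields
$$V(\mathcal K')\ge\Phi(0,x_0)-L\sqrt\delta.$$

**Step 4: conclusion.** Steps 2 and 3 prove (ii). Letting $\delta\downarrow0$ proves (i). Taking $\mathcal K=\mathcal K'$ also shows that controls with $c\ge1/L$ approach the value, as used in Section 5.2. ∎

## References

Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45, 70–122.

Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 63–105.

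Chow, C.-S. and Tsitsiklis, J. N. (1989). The complexity of dynamic programming. *Journal of Complexity*, 5, 466–488.

Cvitanić, J. and Karatzas, I. (1992). Convex duality in constrained portfolio optimization. *Annals of Applied Probability*, 2, 767–818.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 268–292.

Huh, J., Kim, Y., and Jeong, S. (2026). Self-consistent adjoint policy iteration for constrained dynamic portfolio choice. arXiv:2608.17808.

Jeon, J., Huh, J., Koo, H. K., and Lim, B. H. (2026). Scalable Pontryagin-guided adjoint-to-control recovery for constrained dynamic portfolio choice. arXiv:2608.15667.

Ladyzhenskaya, O. A., Solonnikov, V. A., and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

Mangasarian, O. L. and Shiau, T.-H. (1986). A variable-complexity norm maximization problem. *SIAM Journal on Algebraic and Discrete Methods*, 7, 455–461.

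Merton, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *Journal of Economic Theory*, 3, 373–413.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40, 121–128.

Vereshchagina, G. and Hopenhayn, H. A. (2009). Risk taking by entrepreneurs. *American Economic Review*, 99, 1808–1830.

Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model. *SIAM Journal on Control and Optimization*, 49, 1916–1937.

Xu, Z. Q. and Yi, F. (2016). An optimal consumption-investment model with constraint on consumption. *Mathematical Control and Related Fields*, 6, 517–534. arXiv:1404.7698.

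Zariphopoulou, T. (1994). Consumption-investment models with constraints. *SIAM Journal on Control and Optimization*, 32, 59–85.
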